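# THE REPRESENTATION COST OF STRATEGY COMPLETENESS AGAINST OPPONENT MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A state abstraction is strategy-complete against an opponent when some policy that reads only the abstract state is a best response. With $A$ actions and a pool of $d+1$ opponents, $A^{d+1}$ abstract states always suffice. We ask how many are needed to respond to every *mixture* of the pool. For effective horizon $H$, tolerance $\varepsilon$, and fixed $d$ and $A$, the logarithm of the worst-case number is $(H^2/\varepsilon)^{d/2}$ for statewise mixtures, up to a factor polylogarithmic in $H/\varepsilon$. For episode-level mixtures, where public histories are abstracted, it is $\Theta((H/\varepsilon)^{d/2})$. The upper bounds hold for every finite game, whatever its size or dynamics. The lower bounds hold for long horizons and down to exponentially small tolerances. The statewise lower bound is attained by games in which one abstract state supports an exact equilibrium and an exact best response to each pool member. Reconstructing the optimal values of all statewise mixtures has the same rate, so the worst-case advantage of preserving decisions over values disappears under mixing.

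## 1 INTRODUCTION

A compressed representation of a Markov game is useful in competition only if good responses can still be expressed in it. Anonymous (2026) makes this requirement quantitative. Given a state partition $\phi$ and an opponent $q$, the *best-response loss* $S_q(\phi)$ is the worst-state value lost by restricting the responder to policies that are constant on cells. That work shows that a small loss on a finite opponent pool can require exponentially fewer cells than reconstructing the corresponding values.

Population methods also need responses to mixtures. In PSRO, a meta-solver weights the pool and the next policy responds to the weighted opponent (Lanctot et al., 2017). A partition fixed before the weights are known must serve the whole simplex of weights. The opponent-cover argument of Anonymous (2026, Appendix H.5) does this with $O((H^2/\varepsilon)^d)$ bits per label, by treating each point of a fine grid as a separate opponent. This leaves open whether mixtures are costly at all, and if so at what rate.

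**A Motivating Failure under Mixing.** Take two absorbing states and an opponent with action $b\in\{0,1\}$. The responder's rewards are:

| | guess 0 | guess 1 | left | right |
|---|---|---|---|---|
| $s_0$ | $1-b$ | $b$ | $1$ | $0$ |
| $s_1$ | $1-b$ | $b$ | $0$ | $1$ |

Against either constant opponent, the correct guess is optimal in both states, so one cell has zero loss. Against the opponent that flips a fair coin at each step, the optimal return is still $H$. Every action now earns $1/2$ on average over the two states, so one cell has loss $H/2$.

**Main Contributions.**

1. **Separation between a Pool and Its Mixtures.** A binary-action game can need one abstract state for a pool and doubly exponentially many, in the pool size, for its mixtures (Theorem 4.1).
2. **A Matching Abstraction.** Every game has a partition attaining the lower bound up to logarithmic factors in the label length. The exponent $d$ of the cover bound falls to $d/2$ (Theorem 5.1).
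3. **Exact Rates for Values and Episode Mixtures.** We determine both up to constants for fixed $d$ and $A$ (Theorem 4.1, Propositions 6.1 and 6.2). Redrawing the opponent at each step multiplies the worst-case label length by about $H^{d/2}$.

## 2 RELATED WORK

**Strategy Completeness and State Abstraction.** Zhang et al. (2023) use strategy completeness as an assumption on a policy class. The loss $S_q$, the joint objective $J_K$, and the two mixture models used here come from Anonymous (2026), the closest earlier work. Its separation needs a number of cells at most singly exponential in the pool size. Approximate aggregation (Abel et al., 2016) merges states with similar action values and pays for the discrepancy at every step.

**Responding to Any Mixture.** Q-Mixing (Smith et al., 2020) and simplex-NeuPL (Liu et al., 2022) train one system to respond to arbitrary mixtures of a population. Statewise mixtures induce the linear combinations of MDPs studied by Modi et al. (2018). These works concern learning. We know of no earlier matching bounds on the size of the state representation that such responses require.

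**Convex Approximation and Policy Reuse.** The exponent $d/2$ originates in the approximation theory of convex sets and functions (Dudley, 1974; Bronshtein, 1976). Following whichever stored policy has the highest value is the policy switching of Chang et al. (2004), a relative of generalized policy improvement (Barreto et al., 2017; Alegre et al., 2022). In the latter setting only rewards depend on the weights, so optimal values are convex. Statewise mixing also changes the transitions, and convexity fails. Our treatment uses the classical tensorization of Hellinger distance, a total-variance argument (Azar et al., 2013), and random nets (Haussler & Welzl, 1987).

Table 1: Worst-case label length $\log K$ for fixed $d$ and $A$. The lower bounds hold in the range (2).

| Preservation Target | Bound from a Finite Cover | This Paper |
|---|---|---|
| Responses to statewise mixtures | $O((H^2/\varepsilon)^d)$ | $(H^2/\varepsilon)^{d/2}$, up to $\mathrm{polylog}(H/\varepsilon)$ |
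| Values of statewise mixtures | $O((H^2/\varepsilon)^d\log(H/\varepsilon))$ | $\Theta((H^2/\varepsilon)^{d/2})$ |
| Responses to episode mixtures | $O((H/\varepsilon)^d)$ | $\Theta((H/\varepsilon)^{d/2})$ |

## 3 STRATEGY COMPLETENESS AGAINST MIXTURES

Let $\mathcal G$ be a finite Markov game with state space $\mathcal S$, rewards in $[0,1]$, discount $\gamma$, and horizon $H=(1-\gamma)^{-1}$. One player, the *responder*, has $A\ge2$ actions. Against a stationary opponent $q$, let $V^{\sigma,q}$ be the value of policy $\sigma$ and $W^q$ the optimal value. For $\phi:\mathcal S\to[K]$,

$$S_q(\phi)=\min_\sigma\|W^q-V^{\sigma,q}\|_\infty,\tag{1}$$

where $\sigma$ ranges over stationary, possibly randomized policies that depend only on the label $\phi(s)$. Such a policy is called a *head*.

The joint objective $J_K(\mathcal G,\mathcal Q)$ is the least $t$ for which one $K$-cell partition has $S_q(\phi)\le t$ for all $q\in\mathcal Q$ and supports a profile of worst-state Nash gap at most $t$.

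Fix a pool $\mathcal Q=\{q^0,\dots,q^d\}$ of stationary opponents, with $d\ge1$, and let $\Delta$ be the simplex on $\{0,\dots,d\}$. If there are several opposing players, each $q^k$ is a joint profile. We write $\log$ for $\log_2$, and $O_d$ hides constants depending only on $d$.

**Definition 3.1 (Statewise Mixtures).** *For $\lambda\in\Delta$, put $q_\lambda(\cdot\mid s)=\sum_k\lambda_kq^k(\cdot\mid s)$. Let $K_{\rm state}$ be the least number of labels of a partition with $S_{q_\lambda}(\phi)\le\varepsilon$ for every $\lambda$. Let $K_{\rm value}$ be the least number for which every $W^{q_\lambda}$ is uniformly within $\varepsilon$ of a function of the label.*

**Definition 3.2 (Episode Mixtures).** *In an episode mixture, a hidden index $k\sim\lambda$ is drawn once and $q^k$ plays throughout. Let $K_{\rm epis}$ be the least number of labels in a partition of the public histories such that, for every $\lambda$, some head is $\varepsilon$-optimal from every initial state.*

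Definition 3.2 follows Anonymous (2026, Appendix H.2) in taking the public history as the state of the response problem. In both definitions the head may depend on $\lambda$, while the partition may not.

## 4 DOUBLY EXPONENTIAL SEPARATION BETWEEN A POOL AND ITS MIXTURES

**Theorem 4.1 (Lower Bounds).** *Suppose that*

$$H\ge2^{13}d^2,\qquad H^2\,2^{-H/(2d)}\le\varepsilon\le\frac{H}{800d^3}.\tag{2}$$

*There is a two-player constant-sum game with binary actions and deterministic transitions, and a pool of $d+1$ deterministic opponents, such that*

$$J_1(\mathcal G,\mathcal Q)=0,\qquad \log K_{\rm state},\ \log K_{\rm value}\ \ge\ \Big(\frac{H^2}{2^{26}d^3\varepsilon}\Big)^{d/2}.\tag{3}$$

*There is another such game and pool with $\log K_{\rm epis}\ge\big(H/(20d^3\varepsilon)\big)^{d/2}$.*

For example, $\varepsilon=1$ and $H=2^{14}d^3$ give $K_{\rm state}\ge2^{2^d}$.

**Proof Sketch.** The responder announces a weight vector from a finite set $\Theta$. The game then samples the opponent's actions and scores the announcement. A statewise mixture yields about $H$ independent samples, so weights about $\sqrt\varepsilon/H$ apart can be separated by more than $\varepsilon$ in return. An episode mixture yields one sample, and the spacing is about $\sqrt{\varepsilon/H}$.

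Each initial state splits $\Theta$ into two menus, and the first action selects a menu. States with different splits require opposite first actions against some mixture. Appendix A gives the construction.

## 5 NEAR-OPTIMAL ABSTRACTION VIA PENALIZED POLICY SWITCHING

A label of about $(H^2/\varepsilon)^{d/2}$ bits can describe a state's optimal values to accuracy $\varepsilon$. Acting greedily on values of that accuracy may lose order $\varepsilon$ at every step, and compensating for this costs a further factor $H^{d/2}$. The following construction avoids that accumulation.

**Algorithm 1: Abstraction for All Statewise Mixtures**

1. **Input:** Game, pool, and tolerance $\varepsilon$. Set $L=\lceil c_d\log(H/\varepsilon)\rceil$, for a large constant $c_d$, and $\eta=\varepsilon/(106LH)$.
2. **Boxes:** Cover $\Delta$, apart from a thin boundary layer, by convex boxes of $\chi^2$-diameter at most $\eta/H$.
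3. **Linearization:** In each box, form the surrogate MDP (7), whose transitions are fixed and whose rewards are affine in $\lambda$.
4. **Ranked Responses:** In each box, choose the nested sets $X_0\subset\dots\subset X_L$ of Lemma C.1. Let $j(\theta)$ be the first level containing $\theta$. Compute a deterministic best response $\pi_\theta$ to $q_\theta$, and its normalized surrogate value $\alpha_\theta(s,\lambda)$.
5. **Penalized Switching:** For each state $s$ and $\lambda\in X_L$, breaking ties by a fixed order, set
$$\theta(s,\lambda)=\arg\max_{\theta\in X_L}\{\alpha_\theta(s,\lambda)-40\eta\,j(\theta)\},\qquad\sigma_\lambda(s)=\pi_{\theta(s,\lambda)}(s).\tag{4}$$
6. **Output:** The label $\phi(s)$ is the table of actions $\sigma_\lambda(s)$, over all boxes and all their points $\lambda\in X_L$.

**Theorem 5.1 (Upper Bound for Statewise Mixtures).** *For every finite game, every pool of $d+1$ opponents, and $0<\varepsilon\le H/2$, Algorithm 1 returns a partition with $S_{q_\lambda}(\phi)\le\varepsilon$ for all $\lambda\in\Delta$. Its heads are deterministic, and*

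$$\log|\phi(\mathcal S)|=O_d\Big((H^2/\varepsilon)^{d/2}\,\log^{d/2+2}(H/\varepsilon)\,\log A\Big).$$

At fixed $d$, $A$, and sufficiently small fixed relative accuracy $\varepsilon/H$, the worst-case label length is therefore $\Theta(H^{d/2})$.

**Proof Overview.** There are four steps.

1. In square-root coordinates on the simplex, normalized policy values have curvature $O(H)$. For each state, this divides the weights into $O_d((H/\eta)^{d/2})$ classes within which best responses are nearly interchangeable.
2. Inside a box, the surrogate is accurate to $O(\eta)$ for the best responses $\pi_\theta$.
3. The penalty in (4) does not depend on the state. The maximum is therefore a Bellman subsolution, and the penalty is paid only once, however often the head switches.
4. A class containing many selected responses would force a lower-level response to beat one of them. Each state thus selects only $O_d(L)$ responses per class, which makes its action table short to describe.

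Appendices B and C give the details.

## 6 EXTENSIONS: VALUES, EPISODE MIXTURES, AND DEPLOYMENT

The following statements hold for every finite game and pool, with $0<\varepsilon\le H/2$. They are proved in Appendix D.

### 6.1 Value Reconstruction and Episode Mixtures

**Proposition 6.1 (Values).** $\log K_{\rm value}=O_d((H^2/\varepsilon)^{d/2})$.

**Proposition 6.2 (Episode Mixtures).** $\log K_{\rm epis}=O_d((H/\varepsilon)^{d/2}\log A)$.

Both match Theorem 4.1. In particular, in the games satisfying (3), a label that preserves decisions is as long, up to a constant depending on $d$, as one that reconstructs all optimal values.

### 6.2 The Joint Objective

Let $d_A=\sum_i(|\mathcal A_i|-1)$, where $\mathcal A_i$ is the action set of player $i$. An approximate equilibrium adds only logarithmically many bits in $H^2/\varepsilon$.

**Proposition 6.3 (Deployment).** *If $K\ge K_{\rm state}\,(\lceil2d_AH^2/\varepsilon\rceil+1)^{d_A}$, then $J_K(\mathcal G,\{q_\lambda:\lambda\in\Delta\})\le\varepsilon$.*

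## 7 DISCUSSION AND LIMITATIONS

The lower bounds concern partitions chosen before the weights are known. A training run that refines its partition for each of $t$ particular mixtures needs at most $A^t$ labels. All bounds are worst-case, and individual games may compress much further.

Three gaps remain. We do not know whether any logarithmic factor in Theorem 5.1 is necessary. Our binary-action lower bounds exclude the limit $\varepsilon\to0$ at fixed $H$, where announcing a weight would take longer than the horizon. Finally, against episode mixtures one could partition the physical states and give the head memory. Our lower bound applies to that model, because the error occurs at the first step, but we have not determined its dependence on $H$.

## 8 CONCLUSION

Strategy completeness on a pool can be free while completeness on its mixtures requires doubly exponentially many abstract states. For a fixed pool size, the cost is nevertheless independent of the number of states, and the optimal label length is about the square root of the cover bound. Its horizon dependence is set by how often the opponent is redrawn.

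## APPENDIX OVERVIEW

Appendix A proves the lower bounds. Appendix B studies how values depend on the mixing weights. Appendix C analyzes Algorithm 1, and Appendix D proves the extensions.

## A PROOF OF THEOREM 4.1

### A.1 From a Scoring Rule to a Game

A *probe of type $k$* is a step at which pool member $q^l$ plays $\mathbf 1\{l=k\}$ and the state records that action. Fix a sequence of $p$ probes and one of the two mixture models. Write $\mathbb E_\lambda$ for expectation over the outcome $o\in\{0,1\}^p$.

Suppose that $\Theta\subset\Delta$ has $M\ge2$ elements, and that scores $\Psi_\theta:\{0,1\}^p\to[0,1]$ satisfy

$$\mathbb E_\theta\Psi_\theta\ge\mathbb E_\theta\Psi_{\theta'}+g\qquad\text{for all distinct }\theta,\theta'\in\Theta.\tag{5}$$

**Game Construction.** There is an initial state $s_z$ for every $z\in\{0,1\}^\Theta$. Play proceeds as follows.

1. The responder chooses a bit $a$.
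2. It uses $\lceil\log M\rceil$ further binary actions to spell a report $\theta'\in\Theta$.
3. The probes take place.
4. The game enters an absorbing state that pays the responder $\mathbf 1\{z_{\theta'}=a\}\Psi_{\theta'}(o)$ per step. An invalid report pays zero.

The state stores $z$, the responder's choices, and the probe outcomes so far. All other responder rewards are zero, and the opponent receives one minus the responder's reward. Responder actions after the report have no effect. Outside the probes, opponent actions have no effect and all pool members play $0$.

**Lemma A.1.** *Suppose $\tau:=1+\lceil\log M\rceil+p\le H/2$ and $\varepsilon<Hg/4$. Then loss $\varepsilon$ against all mixtures requires at least $2^M$ labels. In the statewise model, also $K_{\rm value}\ge2^M$.*

*Proof.* All effective responder choices precede the probes and are made without information about their outcome. Against $\theta$, choosing $a=z_\theta$ and reporting $\theta$ earns $\gamma^\tau H\,\mathbb E_\theta\Psi_\theta$.

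After the other first action, the report $\theta$ pays zero. By (5) and nonnegativity of scores, every continuation then earns at most $\gamma^\tau H(\mathbb E_\theta\Psi_\theta-g)$. Since $\gamma^\tau\ge1-\tau/H\ge1/2$, the wrong first action loses at least $Hg/2$.

Suppose $s_z$ and $s_{z'}$ share a label, and choose $\theta$ with $z_\theta\ne z'_\theta$. Any head takes the wrong first action with probability at least $1/2$ at one of the two states. It loses at least $Hg/4>\varepsilon$ there.

For values, the successors of $s_z$ and $s_{z'}$ under $a=0$ have optimal values against $q_\theta$ that differ by at least $Hg/2>2\varepsilon$. They too need distinct labels. □

### A.2 Statewise Mixtures

Set

$$n=\Big\lfloor\frac H{8d}\Big\rfloor,\qquad\varsigma=\sqrt{n/d},\qquad n_1=\lfloor\varsigma/32\rfloor,\qquad m=\Big\lfloor\sqrt{H/(200d\varepsilon)}\Big\rfloor.$$

By (2), $n_1\ge1$ and $m\ge2$.

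*Step 1: Scoring one coordinate.* Let $X\sim\mathrm{Bin}(n,x)$ with $x\in[\frac1{4d},\frac1{2d}]$. Its mean lies in $[\varsigma^2/4,\varsigma^2/2]$ and its variance is at most $\varsigma^2/2$. Chebyshev's inequality gives $\Pr(|X-nx|\ge2\varsigma)\le1/8$.

For $b\in[n_1]$, put $t_b=\varsigma^2/4+(8b-4)\varsigma$ and $I_b=(t_b-4\varsigma,t_b+4\varsigma)$. These intervals are disjoint and lie in the range of possible means. As $nx$ moves from $t_b-2\varsigma$ to $t_b+2\varsigma$, we have $\Pr(X\in I_b)\ge7/8$ throughout. Meanwhile $\Pr(X>t_b)$ moves continuously from at most $1/8$ to at least $7/8$.

For each $i\in[m]$, we can therefore choose $x_{b,i}$ in this range with $\Pr(X>t_b)=p_i:=\frac14+\frac i{2m}$. These points are distinct. Combine a location bonus with the quadratic score of Brier (1950):

$$\psi_{b,i}(X)=\tfrac12\mathbf 1\{X\in I_b\}+\tfrac12\big(1-(\mathbf 1\{X>t_b\}-p_i)^2\big).$$

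At $x=x_{b,i}$, the correct report has expected score at least $\frac7{16}+\frac38=\frac{13}{16}$. A report with another $b$ has expected score at most $\frac1{16}+\frac12=\frac9{16}$. A report $(b,i')$ loses exactly $(p_i-p_{i'})^2/2$. Every incorrect report thus loses at least $1/(8m^2)$.

*Step 2: Scoring all coordinates.* Let $\Theta$ consist of the weights whose coordinates $1,\dots,d$ all belong to $\{x_{b,i}\}$. Then $M=(n_1m)^d$ and $\theta_0\in[1/2,3/4]$.

Use $n$ probes of each type $1,\dots,d$, followed by two probes of type $0$. Define $\Psi_\theta$ to be zero unless the last two outcomes are $(0,1)$. In that event it is the average of the $d$ coordinate scores, each evaluated at the number of ones in the probes of its type.

Under $q_\theta$, this event is independent of the counts and has probability $\theta_0(1-\theta_0)\ge3/16$. Hence (5) holds with $g=3/(128dm^2)$.

*Step 3: Parameters.* The choice of $m$ gives $\varepsilon\le H/(200dm^2)<Hg/4$. Since $n_1m\le H/\sqrt\varepsilon$, condition (2) gives $\log M\le H/4$. Thus $\tau\le3H/8+4\le H/2$, and Lemma A.1 applies.

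Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $n_1\ge\sqrt H/(256d)$ and $m\ge\frac12\sqrt{H/(200d\varepsilon)}$. Therefore $(n_1m)^2\ge H^2/(2^{26}d^3\varepsilon)$, which gives the inequalities in (3).

*Step 4: One cell suffices for the pool.* Each pool member gives equal answers at the last two probes. It therefore yields responder value zero at every state where the responder still has an effective choice. Every policy is a best response to it.

The opponent that always plays $0$ holds the responder to zero from every nonabsorbing state, and actions at absorbing states are irrelevant. Together with any constant responder policy, it forms an equilibrium at every state. Hence $J_1=0$.

### A.3 Episode Mixtures

Use one probe of each type $1,\dots,d$, and put $m=\lfloor\sqrt{H/(5d^3\varepsilon)}\rfloor\ge2$. Let $\Theta$ consist of the weights with $\theta_k\in\{\frac1{dm},\dots,\frac m{dm}\}$ for $k\ge1$, and set

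$$\Psi_\theta(o)=1-\frac1d\sum_{k=1}^d(o_k-\theta_k)^2.$$

Since $\mathbb E_\theta o_k=\theta_k$, condition (5) holds with $g=1/(d^3m^2)>4\varepsilon/H$. Condition (2) again gives $\log M\le H/4$ and $\tau\le H/2$. Lemma A.1 yields

$$\log K_{\rm epis}\ge m^d\ge\big(H/(20d^3\varepsilon)\big)^{d/2}.\qquad\square$$

## B DEPENDENCE OF VALUES ON THE MIXING WEIGHTS

Write $v_\lambda^\sigma=V^{\sigma,q_\lambda}/H$ and $w_\lambda=W^{q_\lambda}/H$. Let $P_\lambda$ be the responder's induced kernel and $r_\lambda$ its induced reward divided by $H$. Both are affine in $\lambda$. For each $\lambda$, fix a deterministic stationary policy $\pi_\lambda$ that is optimal at every state.

Fix $s$ and $\sigma$. Let $F_n(k_1,\dots,k_n)\in[0,1]$ be the expected unnormalized reward at the $n$th step when member $q^{k_t}$ acts at step $t$. Let $N$ satisfy $\Pr(N=n)=(1-\gamma)\gamma^{n-1}$ for $n\ge1$, so that $\mathbb EN=H$. Then

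$$v_\lambda^\sigma(s)=\mathbb E_N\sum_{k_1,\dots,k_N}\lambda_{k_1}\cdots\lambda_{k_N}F_N(k_1,\dots,k_N).\tag{6}$$

In particular, coupling the indices gives $\|v^\sigma_\lambda-v^\sigma_{\lambda'}\|_\infty\le H\,\mathrm{TV}(\lambda,\lambda')$.

### B.1 Curvature in Square-Root Coordinates

For $u\in\mathbb R^d$, put

$$\xi(u)=\frac{(1,u)}{\sqrt{1+|u|^2}},\qquad\lambda(u)_k=\xi(u)_k^2.$$

The image of $[0,1]^d$ is the set of weights with $\lambda_0$ maximal. Permuting indices gives $d+1$ *charts* that cover $\Delta$. We argue in the first; the others are identical.

**Lemma B.1 (Curvature).** *The map $\xi$ is $1$-Lipschitz. The function $g(u)=v^\sigma_{\lambda(u)}(s)$ satisfies $|\nabla g|\le2\sqrt H$ and $\|\nabla^2g\|\le12H$.*

*Proof.* Differentiate along a unit-speed line. With $x=(1,u)$ and $\varrho=|x|\ge1$,

$$\varrho'=\langle\xi,x'\rangle,\qquad\xi'=(x'-\varrho'\xi)/\varrho,\qquad\varrho''=\langle\xi',x'\rangle,\qquad\varrho\,\xi''=-\varrho''\xi-2\varrho'\xi'.$$

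Thus $\xi'\perp\xi$, $|\xi'|\le1$, and $|\xi''|\le3$.

Let $\Xi=\xi^{\otimes n}$. The $n$ terms of $\Xi'$ are orthogonal, so $|\Xi'|\le\sqrt n$. The terms of $\Xi''$ containing two factors $\xi'$ are also mutually orthogonal, so

$$|\Xi''|\le3n+2\sqrt{\tbinom n2}\le5n.$$

The inner sum in (6) is $\langle\Xi,F_n\Xi\rangle$, with $F_n$ viewed as a diagonal matrix of norm at most one. Its first two derivatives are bounded by $2\sqrt n$ and $12n$. These uniform bounds justify averaging over $N$, and Jensen's inequality finishes the proof. □

### B.2 A Surrogate with Fixed Transitions

Fix $\mu\in\Delta$ of full support, and put $\chi^2(\lambda\|\mu)=\sum_k(\lambda_k-\mu_k)^2/\mu_k$. The *surrogate based at $\mu$* has kernel $P_\mu$ and reward

$$\tilde r_\lambda=r_\lambda+\gamma(P_\lambda-P_\mu)w_\mu.\tag{7}$$

Its policy values $\tilde v^\sigma_\lambda$ are affine in $\lambda$.

**Lemma B.2 (Linearization).** *Let $0<\rho\le1/2$, and suppose $H\chi^2(\lambda\|\mu)$ and $H\chi^2(\theta\|\mu)$ are at most $\rho^2$. For every stationary $\sigma$ and $\beta\ge0$:*

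1. $\|v^\sigma_\lambda-v^\sigma_\mu\|_\infty\le2\rho$.
2. $\|v^{\pi_\theta}_\lambda-\tilde v^{\pi_\theta}_\lambda\|_\infty\le6\rho^2$.
3. *If $\tilde v^\sigma_\lambda\ge w_\lambda-\beta$ at all states, then $v^\sigma_\lambda\ge w_\lambda-2\beta-8\rho^2$ at all states.*

*Proof.* *Step 1: Expansion.* Write $\chi^2=\chi^2(\lambda\|\mu)$. Draw the indices $k_t$ independently from $\mu$, and set $z_t=\lambda_{k_t}/\mu_{k_t}-1$. These variables have mean zero and variance $\chi^2$. Let $e_j$ be the $j$th elementary symmetric polynomial in $z_1,\dots,z_N$. By (6),

$$v^\sigma_\lambda(s)=\mathbb E\Big[F_N\prod_{t\le N}(1+z_t)\Big]=\sum_{j\ge0}\mathbb E[F_Ne_j].$$

For $j\ge1$,

$$\mathbb Ee_j^2=\chi^{2j}\,\mathbb E\tbinom Nj=\chi^{2j}\gamma^{j-1}H^j\le\rho^{2j}.$$

The $j$th term is thus at most $\rho^j$ in absolute value. This proves part 1, and also $\|w_\lambda-w_\mu\|_\infty\le2\rho$.

That term is homogeneous of degree $j$ in $\lambda-\mu$. Hence the first-order Taylor polynomial $\hat v^\sigma_\lambda$ at $\mu$ is within $2\rho^2$ of $v^\sigma_\lambda$.

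*Step 2: Comparison with the surrogate.* Put $P=P^\sigma_\mu$ and $R=(I-\gamma P)^{-1}$. Differentiating the Bellman equation gives

$$\hat v^\sigma_\lambda=v^\sigma_\mu+R\big[r^\sigma_\lambda-r^\sigma_\mu+\gamma(P^\sigma_\lambda-P)v^\sigma_\mu\big].$$

With $y=w_\mu-v^\sigma_\mu$ and $\ell=\|y\|_\infty\le1$, it follows that

$$\tilde v^\sigma_\lambda-\hat v^\sigma_\lambda=\gamma R(P^\sigma_\lambda-P)y.$$

Define $\Sigma=\gamma^2(P(y^2)-(Py)^2)$, with squares taken coordinatewise. Let $P^\sigma_k$ be the kernel against $q^k$. Cauchy–Schwarz and Jensen's inequality give

$$\gamma|(P^\sigma_\lambda-P)y|=\gamma\Big|\sum_k(\lambda_k-\mu_k)(P_k^\sigma y-Py)\Big|\le\chi\sqrt\Sigma.$$

Bellman optimality gives $0\le\gamma Py\le y\le\ell$. Therefore

$$\Sigma\le\gamma P(y^2)-y^2+\big(y^2-(\gamma Py)^2\big)\le(I-\gamma P)(2\ell y-y^2).$$

The matrix $R$ is nonnegative with row sums $H$, so $R\Sigma\le\ell^2$ and $R\sqrt\Sigma\le\sqrt H\,\ell$. Combining the two steps,

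$$\|v^\sigma_\lambda-\tilde v^\sigma_\lambda\|_\infty\le2\rho^2+\rho\ell.\tag{8}$$

*Step 3: Near-optimal policies.* For $\sigma=\pi_\theta$, part 1 applied at $\theta$ gives $\ell\le4\rho$. Then (8) proves part 2.

For any $\sigma$, part 1 and (8) give $\|\tilde v^\sigma_\lambda-v^\sigma_\mu\|_\infty\le4\rho$. Under the hypothesis of part 3, this implies $\ell\le\beta+6\rho$. The right side of (8) is then at most $8\rho^2+\beta$, which proves part 3. □

### B.3 Classes of Interchangeable Responses

The next lemma is Dudley's (1974) argument, adapted to a maximum of smooth functions.

**Lemma B.3 (Response Classes).** *Let $U\subset[0,2]^d$. Consider a family of $C^2$ functions on $\mathbb R^d$ whose gradients and Hessians have norm at most $\Lambda$. For each $u\in U$, let $g_u$ be a member that is maximal at $u$. If $0<\eta\le\Lambda$, then $U$ splits into $O_d((\Lambda/\eta)^{d/2})$ classes such that any $u,u'$ in one class satisfy*

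$$|u-u'|\le\sqrt{\eta/\Lambda},\qquad g_{u'}(u')-g_u(u')\le\eta.$$

*Proof.* The vectors $y(u)=\nabla g_u(u)+2\Lambda u$ lie in a ball of radius $5\sqrt d\,\Lambda$. Divide this ball into $O_d((\Lambda/\eta)^{d/2})$ sets of diameter at most $\sqrt{\Lambda\eta}$, and take preimages.

For $u,u'$ in one class and $t=|u-u'|$, Taylor's theorem gives

$$\begin{aligned}{}[g_{u'}(u')-g_u(u')]+[g_u(u)-g_{u'}(u)]&\le\langle y(u')-y(u),u'-u\rangle-\Lambda t^2\\&\le\sqrt{\Lambda\eta}\,t-\Lambda t^2.\end{aligned}$$

Both brackets are nonnegative. Hence $t\le\sqrt{\eta/\Lambda}$, and each bracket is at most $\eta/4$. □

## C PROOF OF THEOREM 5.1

### C.1 Nested Nets

**Lemma C.1.** *There is a constant $\kappa=\kappa(d)$ with the following property. Let $B$ be a $d$-dimensional convex body with normalized volume $\nu$, and let $L\ge1$ be an integer. There are sets $X_0\subset\dots\subset X_L\subset B$, with $|X_j|=2^j$, such that for every compact convex $C\subset B$ and every $j$:*

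1. *If $C\cap X_j=\emptyset$, then $\nu(C)\le\kappa L2^{-j}$.*
2. $|C\cap X_j|\le\kappa(2^j\nu(C)+L)$.

*Proof.* We use the following consequence of the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). Let a class of sets have shatter function $\mathbb S$, and let $\nu_n$ be the empirical measure of $n$ independent samples from $\nu$. With probability at least $1-2\beta$, every set $E$ in the class satisfies

$$\nu(E)\le2\nu_n(E)+4t,\qquad\nu_n(E)\le2\nu(E)+4t,\qquad t=\frac{\ln\mathbb S(2n)+\ln(4/\beta)}n.$$

Let $X_j$ be the first $2^j$ points of one uniform sample from $B$. Apply the inequalities to ellipsoids, whose VC dimension depends only on $d$, with $\beta=1/(4L+4)$. With probability at least $1/2$ they hold at every level, with $t=O_d(L2^{-j})$.

By John's theorem (1948), a full-dimensional $C$ contains an ellipsoid and is contained in its $d$-fold dilation about its center. The inner ellipsoid gives part 1 and the outer one gives part 2. A lower-dimensional $C$ has zero volume, and almost surely no hyperplane contains more than $d$ sample points. □

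### C.2 Completion of the Proof

Recall that $L=\lceil c_d\log(H/\varepsilon)\rceil$ and $\eta=\varepsilon/(106LH)$. Since $H/\varepsilon\ge2$, a sufficiently large $c_d$ ensures

$$\kappa L2^{-L}<\eta^{d/2}.\tag{9}$$

**Step 1: The boxes.** Put $h=1/\lceil5\sqrt{dH/\eta}\rceil$. In each chart, and for each $i\in\{1,\dots,1/h\}^d$, define

$$B=\{\lambda(u):i_kh\le u_k\le(i_k+1)h\text{ for all }k\}.$$

Since $u_k^2=\lambda_k/\lambda_0$, this is a $d$-dimensional convex polytope. Its points have full support.

For $\lambda,\lambda'\in B$, corresponding coordinates of $u$ differ by a factor of at most two. Thus $\sqrt{\lambda_k}\le4\sqrt{\lambda'_k}$, and

$$\chi^2(\lambda\|\lambda')\le25\sum_k\big(\sqrt{\lambda_k}-\sqrt{\lambda'_k}\big)^2\le25dh^2\le\eta/H.\tag{10}$$

Base the surrogate for $B$ at any of its points, and put $\alpha_\theta(s,\lambda)=\tilde v^{\pi_\theta}_\lambda(s)$. Lemma B.2, with $\rho=\sqrt\eta$, gives

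$$|\alpha_\theta(s,\lambda)-v^{\pi_\theta}_\lambda(s)|\le6\eta\qquad(\theta,\lambda\in B).\tag{11}$$

**Step 2: Rounding the weights.** Take any weight $\lambda(u)$ with $u\in[0,1]^d$, and replace each $u_k$ by $\max\{u_k,h\}$. The new weight $\lambda'$ lies in a box $B$ and is within total variation $dh^2$ of the old one. All normalized policy values change by at most $Hdh^2\le\eta$.

The convex set $\lambda'+\sqrt\eta\,(B-\lambda')\subset B$ has relative volume $\eta^{d/2}$. By (9) and Lemma C.1, it contains a point $\lambda''\in X_L$. By (10), $H\chi^2(\lambda''\|\lambda')\le\eta^2$. Lemma B.2(1) shows that moving to $\lambda''$ changes values by at most $2\eta$.

Consequently, using the head for $\lambda''$ at the original weight adds at most $6\eta$ to its normalized loss.

**Step 3: The penalty is paid once.** Fix a box, its base point $\mu$, and $\lambda\in X_L$. Let $U(s)$ be the maximum in (4). At a state $s$, let $\theta$ be the selected point, $a=\pi_\theta(s)$, and $c=40\eta j(\theta)\ge0$. Since $U\ge\alpha_\theta(\cdot,\lambda)-c$ at every state,

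$$\tilde r_\lambda(s,a)+\gamma(P_\mu U)(s,a)\ge\alpha_\theta(s,\lambda)-\gamma c\ge U(s).$$

Thus $U$ is a subsolution of the surrogate evaluation equation for $\sigma_\lambda$. Iterating that monotone contraction gives $\tilde v^{\sigma_\lambda}_\lambda\ge U$.

Taking $\theta=\lambda$ in (4) and using (11), we have $U\ge w_\lambda-(40L+6)\eta$. Lemma B.2(3) bounds the true normalized loss by $(80L+20)\eta$. With Step 2, every weight in $\Delta$ has a head of normalized loss at most

$$(80L+26)\eta\le\varepsilon/H.$$

Each such head reads one entry of the label, so $S_{q_\lambda}(\phi)\le\varepsilon$ throughout $\Delta$.

**Step 4: Each state selects few responses.** Fix $s$. Call $\theta$ *active* in a box if $\theta=\theta(s,\lambda)$ for some $\lambda\in X_L$. Let $m_B(s)$ be the number of active points in $B$.

In each chart, apply Lemma B.3 to the functions $u\mapsto v^\sigma_{\lambda(u)}(s)$, with $U=[0,2]^d$, $\Lambda=12H$, and maximizers given by $\pi_{\lambda(u)}$. There are $O_d((H/\eta)^{d/2})$ classes. Each has diameter $O_d(h)$, so it meets $O_d(1)$ boxes of that chart.

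Let $Z$ be the set of active points of one box that lie in one class. We claim that $|Z|=O_d(L)$. Choose $\theta\in Z$ of largest level $j$, and a weight $\lambda$ at which $\theta$ is selected. If $j=0$, then $|Z|=1$. Otherwise, put $C=\operatorname{conv}Z$.

Suppose some $\theta'\in X_{j-1}$ had the form $(\lambda+z)/2$ with $z\in C$. Consider the affine function

$$D=\alpha_{\theta'}(s,\cdot)-\alpha_\theta(s,\cdot).$$

Optimality of $\pi_{\theta'}$ at $\theta'$, together with (11), gives $D(\theta')\ge-12\eta$. At every weight in $Z$, the policy $\pi_\theta$ is $\eta$-optimal from $s$. By (11), $D\le13\eta$ on $Z$, and hence on $C$. It follows that

$$D(\lambda)=2D(\theta')-D(z)\ge-37\eta.$$

The penalty of $\theta'$ is smaller than that of $\theta$ by at least $40\eta$. This contradicts the selection of $\theta$ at $\lambda$.

The convex set $(\lambda+C)/2\subset B$ therefore misses $X_{j-1}$. Lemma C.1(1) gives $\nu(C)\le2^{d+1}\kappa L2^{-j}$. Since $Z\subset C\cap X_j$, Lemma C.1(2) proves the claim. Summing over classes and charts,

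$$\sum_Bm_B(s)\le m^*=O_d\big(L(H/\eta)^{d/2}\big),$$

where the integer $m^*$ does not depend on $s$.

**Step 5: Counting labels.** Consider a box with $m\le2^L$ active points, listed in tie-breaking order. Its part of the label is determined by two items:

- the $m$ actions $\pi_\theta(s)$;
- the signs, at the points of $X_L$, of the pairwise differences between the $m$ penalized affine functions in (4).

These are the signs of at most $m^22^L\le8^L$ fixed linear forms in $(d+1)m$ coefficients. Any $n$ linear forms in $p$ variables have at most $\sum_{i\le p}2^i\binom ni\le(2n+1)^p$ sign patterns, by the standard count of faces in a hyperplane arrangement. The box therefore has at most $T^m$ possible tables, where $T=A(2\cdot8^L+1)^{d+1}$.

There are at most $2^{m^*}$ vectors $(m_B)$ of positive integers with sum at most $m^*$. Hence

$$\log|\phi(\mathcal S)|\le m^*\log(2T)=O_d\big((H^2/\varepsilon)^{d/2}L^{d/2+1}(L+\log A)\big).$$

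This proves Theorem 5.1. □

## D PROOFS OF THE EXTENSIONS

We use Bronshtein's theorem (1976; see Guntuboyina & Sen, 2013, Theorem 3.2) in the following form. For $0<\eta\le\Gamma$, consider the convex functions on $[0,1]^d$ that are $\Gamma$-Lipschitz and bounded in absolute value by $\Gamma$. They have a supremum-norm $\eta$-cover of logarithmic size $O_d((\Gamma/\eta)^{d/2})$.

### D.1 Proof of Proposition 6.1

By Lemma B.1, the function $u\mapsto w_{\lambda(u)}(s)+6H|u|^2$ is a maximum of convex functions. On $[0,1]^d$, its magnitude and Lipschitz constant are $O_d(H)$. Label $s$ by its nearest element of an $(\varepsilon/H)$-cover in each chart. Subtracting the known quadratic and multiplying by $H$ reconstructs every $W^{q_\lambda}(s)$ within $\varepsilon$. □

### D.2 Proof of Proposition 6.2

Put $\eta=\varepsilon/(3(d+2)H)$. Let $\mathcal V_s\subset[0,1]^{d+1}$ be the set of normalized payoff vectors, against $q^0,\dots,q^d$, of deterministic history-dependent policies started at $s$. This set is compact, because discounted payoffs are continuous in the product topology on policies. The optimal normalized value against the episode mixture is

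$$f_s(\lambda)=\max_{\alpha\in\mathcal V_s}\langle\alpha,\lambda\rangle.$$

*Step 1: Grouping initial states.* In the coordinates $(\lambda_1,\dots,\lambda_d)$, the function $f_s$ is a maximum of affine functions with gradients of norm at most $\sqrt d$. The same formula extends it to $[0,1]^d$. Bronshtein's theorem divides $\mathcal S$ into $2^{O_d(\eta^{-d/2})}$ groups, within each of which the functions $f_s$ differ by at most $\eta$.

Choose a representative $s^*$ of a group. Lemma B.3 supplies $M=O_d(\eta^{-d/2})$ vectors $\beta_1,\dots,\beta_M\in\mathcal V_{s^*}$ and a rule $i(\lambda)$ with

$$\langle\beta_{i(\lambda)},\lambda\rangle\ge f_{s^*}(\lambda)-\eta.$$

*Step 2: Transferring the list.* For $s$ in the group and each $i$, we have $f_s(\lambda)\ge\langle\beta_i,\lambda\rangle-\eta$ throughout $\Delta$. By the minimax theorem, some $\bar\alpha\in\operatorname{conv}\mathcal V_s$ satisfies $\bar\alpha\ge\beta_i-\eta\mathbf 1$.

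By Carathéodory's theorem, $\bar\alpha$ is a convex combination of at most $d+2$ payoff vectors. Let $\pi_{s,i}$ be a policy whose vector has the largest weight in this combination. This choice does not depend on $\lambda$.

Whenever $i(\lambda)=i$, the regret $f_s(\lambda)-\langle\bar\alpha,\lambda\rangle$ is at most $3\eta$. Every component has nonnegative regret, so that of $\pi_{s,i}$ is at most $3(d+2)\eta=\varepsilon/H$.

*Step 3: Labels.* Label a history starting at $s$ by the group of $s$ and the actions that $\pi_{s,1},\dots,\pi_{s,M}$ prescribe at that history. The head for $\lambda$ reads the group and plays entry $i(\lambda)$. It thereby follows $\pi_{s,i(\lambda)}$ throughout the episode. The label has $O_d(\eta^{-d/2}\log A)$ bits. □

### D.3 Proof of Proposition 6.3

Every finite discounted game has a stationary profile that is an equilibrium from all states (Fink, 1964). Put $n=\lceil2d_AH^2/\varepsilon\rceil$. At each state, round all but one of each player's probabilities down to multiples of $1/n$, and give the remaining mass to the last action, as in Anonymous (2026, Lemma E.1).

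The joint action distribution of any subset of players changes by at most $d_A/n$ in total variation. By the coupling argument following (6), all policy values and best-response values change by at most $H^2d_A/n\le\varepsilon/2$. The rounded profile therefore has Nash gap at most $\varepsilon$.

It uses at most $(n+1)^{d_A}$ distinct mixed-action profiles. Refine a partition attaining $K_{\rm state}$ according to these profiles. Refinement keeps every existing head available, which proves the claim. □
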